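# Spatio-Temporal Autoregressions with Several Unknown Networks for Short Matrix-Valued Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix spatio-temporal autoregressions are usually fitted with known or banded weight matrices, and their identification is assumed. We study $p\times q$ series with any fixed number of contemporaneous and lagged bilinear terms. All weight matrices are unknown and may be dense, and the innovation covariance is unstructured. We prove a unique factorization theorem. After an arbitrarily small random perturbation of the weights, with high probability, the reduced form determines the structural equations up to one row and one column transformation, with a dimension-free Lipschitz constant. A trace normalization removes the remaining ambiguity. Measuring the Yule–Walker residual in a rearranged spectral norm then gives a polynomial-time estimator with error of order $(p+q)/\sqrt{npq}$ from $n$ periods. This rate is minimax optimal. When $p\asymp q$, the number of periods needed does not grow with the dimension.

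## 1 Introduction

Let the $p\times q$ matrix $X_t$ record the abnormal trading volumes of $q$ assets in $p$ intraday intervals on day $t$. Its entries affect one another both within a day and across days. They may do so through several channels, such as industry links and common ownership, none of which is observed. This suggests the model

$$X_t=\sum_{j=1}^rA_{0j}X_tB_{0j}'+\sum_{j=1}^sA_{1j}X_{t-1}B_{1j}'+E_t. \tag{1.1}$$

Dou, He, Tiwari and Yao (2025) introduced the case $r=s=1$, extending the vector models of Dou et al. (2016) and Gao et al. (2019). Their weights are either known up to diagonal factors or banded in a given ordering. They assume that the Yule–Walker equations have a unique solution. Their consistency theorem for banded weights, in an unnormalized loss, needs $n$ to grow faster than $(p\vee q)^2$, whereas their application has $n=p=60$.

We ask whether the networks can be learned with no prior knowledge of their links, from a short sample. Since the innovations may be correlated, co-movement alone is not evidence of interaction (Manski, 1993). The data reveal only the transition matrix $\Phi=M^{-1}N$, where $M$ and $N$ are sums of $r+1$ and $s$ Kronecker products. For $s\ge2$, neither $\Phi$ nor its inverse is generally a short sum of such products. One must split a matrix fraction into its numerator and denominator, and do so stably as the dimensions grow.

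Theorem 1 shows that this is possible for all fixed $r,s\ge1$ and typical weights, and Theorem 2 deduces identification. Theorems 3 and 4 give a polynomial-time estimator and a matching lower bound, with no logarithmic gap. Over the resulting class, consistent estimation is possible exactly when $n/(p/q+q/p)\to\infty$.

Matrix autoregressions without simultaneity are studied by Chen et al. (2021), Li and Xiao (2021) and Xu et al. (2026). Wu et al. (2025) include a contemporaneous term with a known network, and Bauer and Kidik (2026) relate global VARs to models with several terms. In van der Sluis (2026) and Lara et al. (2026), the impact matrix is a single Kronecker product and the shocks are uncorrelated. For vector panels of fixed dimension, de Paula et al. (2019) study identification of one unknown network $W$. Their condition that $W^2$ has a non-constant diagonal reappears in Theorem 2(b). We know of no published identification theorem for (1.1) with several unknown terms on both sides.

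Our proofs adapt several known ideas. The identification argument draws on dimension expansion (Lubotzky and Zelmanov, 2008) and on the description of linear maps that preserve rank one (Marcus and Moyls, 1959). The rearrangement below is due to Van Loan and Pitsianis (1993), and was applied to sample covariances by Tsiligkaridis and Hero (2013). Other sources are credited where they are used.

Section 2 treats identification and Section 3 treats estimation. All proofs are in the supplementary material.

*Notation.* We write $\|T\|$, $\|T\|_F$ and $\sigma_k(T)$ for the operator norm, Frobenius norm and $k$-th largest singular value. A *frame* is a matrix with orthonormal columns. For $d\times d$ matrices put
$$\tau(T)=\operatorname{tr}(T)/d,\qquad \langle T,Z\rangle=\tau(T'Z),\qquad |T|=\|T\|_F/\sqrt d,\qquad T_\circ=T-\tau(T)I,$$
and let $\operatorname{sd}(T)$ be the standard deviation of the diagonal entries, with divisor $d$.

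For $U$ of order $p$ and $V$ of order $q$, set $\mathcal R(V\otimes U)=\operatorname{vec}(U)\operatorname{vec}(V)'/\sqrt{pq}$, and extend $\mathcal R$ linearly. Then $|T|=\|\mathcal R(T)\|_F$. The operator and nuclear norms of $\mathcal R(T)$ are denoted by $|T|_{\rm sp}$ and $|T|_*$. They are dual with respect to $\langle\cdot,\cdot\rangle$. The *Kronecker rank* and *Kronecker SVD* of $T$ are those of $\mathcal R(T)$.

For a $p\times q$ matrix $W$, define $T[W]$ by $\operatorname{vec}(T[W])=T\operatorname{vec}(W)$. Finally, let
$$\|T\|_\pi=\inf\Big\{\sum_l\|V_l\|\|U_l\|:T=\sum_lV_l\otimes U_l\Big\}.$$
This norm is submultiplicative and dominates $\|T\|$ and $|T|_*$. Multiplication by $T$ on either side enlarges $|\cdot|_{\rm sp}$ and $|\cdot|_*$ by a factor of at most $\|T\|_\pi$, and $\|T[W]\|\le\|T\|_\pi\|W\|$. Each fact follows from the case of a single product.

## 2 Spatio-temporal regression with unknown weight matrices

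### 2.1 Models

With $x_t=\operatorname{vec}(X_t)$, model (1.1) becomes
$$Mx_t=Nx_{t-1}+\operatorname{vec}(E_t),\qquad M=I-\sum_{j=1}^rB_{0j}\otimes A_{0j},\qquad N=\sum_{j=1}^sB_{1j}\otimes A_{1j}.$$
We call the $A$'s row factors and the $B$'s column factors, and collect them in $\theta$. Fix $\rho\in(0,1)$ and $L\ge1$. Let $\Theta$ be the convex set defined by
$$\sum_j\|A_{0j}\|^2\le\rho,\qquad \sum_j\|B_{0j}\|^2\le\rho,\qquad \|A_{1j}\|\le L,\qquad\|B_{1j}\|\le L .$$

A tilde marks a competing structure. We measure its structural error and its reduced-form error by
$$d(\tilde\theta)=|\tilde M-M|+|\tilde N-N|,\qquad \eta(\tilde\theta)=|\tilde M\Phi-\tilde N|\le2|\tilde\Phi-\Phi| .$$
As the innovation covariance is free, structures with the same $\Phi$ are observationally equivalent. Multiplying $(M,N)$ on the left by an invertible Kronecker product changes neither $\Phi$ nor the Kronecker ranks. We first show that this is typically the only ambiguity.

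### 2.2 Unique factorization

Some genericity is needed when $s\ge2$, because $M$ and $N$ can share a factor. For example, $N=M/2$ gives $\Phi=I/2$ for every $M$.

**Condition 1.** Each factor is an arbitrary deterministic matrix plus a perturbation with zero diagonal. The off-diagonal perturbation entries are all independent. They are $\mathcal N(0,\nu^2/p)$ for row factors and $\mathcal N(0,\nu^2/q)$ for column factors.

The constant $\nu>0$ may be arbitrarily small. With probability tending to one, each perturbation has operator norm at most $3\nu$. So $\theta\in\Theta$ with high probability if the deterministic parts meet the bounds with a small margin.

**Theorem 1.** *Fix $r,s\ge1$, $\rho$, $L$ and $\nu$, and let Condition 1 hold. There are constants $C_0,p_0$ such that, for $p,q\ge p_0$, the following holds outside an event of probability at most $e^{-(p\wedge q)}$. If $\theta\in\Theta$, then*
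$$\min_{U,V}|\tilde MM^{-1}-V\otimes U|\le C_0\,\eta(\tilde\theta)\quad\text{for every }\tilde\theta\in\Theta, \tag{2.1}$$
*and both $\sigma_r\{\mathcal R(I-M)\}$ and $\sigma_s\{\mathcal R(N)\}$ are at least $\nu^2/4$.*

**Remark 1.** The competitor $\tilde\theta$ is arbitrary and need not be close to $\theta$. No condition is placed on $p/q$ or on $\|N^{-1}\|$. In the special case where $s=1$ and $N$ is invertible, (2.1) holds without any randomness, with $C_0=\|N^{-1}\|$: take $V\otimes U=\tilde NN^{-1}$.

### 2.3 Normalization

Let $\Theta_0$ be the subset of $\Theta$ given by one of two restrictions.

- **(a)** All $A_{0j}$ and $B_{0j}$ have trace zero. This holds, for example, if no contemporaneous network has self-links.
- **(b)** $r=1$ and $A_0=A_{01}$ has zero diagonal, while $B_0=B_{01}$ is unrestricted. This is the restriction of Dou et al. (2025).

For (b), we measure how far the resolvents of $A_0$ are from having a constant diagonal by
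$$\omega_K(A_0)=\inf\{\operatorname{sd}(G)+|G(zI-A_0)-I|:\ z\in[-K,K],\ \|G\|\le K\}.$$
This quantity is at most one and is $K$-Lipschitz in $A_0$ for the norm $|\cdot|$.

**Theorem 2.** *Let $\theta\in\Theta_0$ satisfy (2.1).*

*Under (a), $d(\tilde\theta)\le C\eta(\tilde\theta)$ for all $\tilde\theta\in\Theta_0$.*

*Under (b), suppose that $|(B_0)_\circ|\ge\kappa$ and $\operatorname{sd}(A_0^2)\ge\kappa$ for some $\kappa>0$. Then $\omega_K(A_0)\,d(\tilde\theta)\le C\eta(\tilde\theta)$ for all $\tilde\theta\in\Theta_0$, where $K$ depends only on $\rho$ and $\kappa$.*

*The constant $C$ depends only on $r,s,\rho,L,C_0$ and, under (b), on $\kappa$.*

By compactness, $\omega_K(A_0)>0$ for all $K$ exactly when no real resolvent of $A_0$ has a constant diagonal. The next result shows why such a condition is needed. It gives the exact identified set in the model of Dou et al. (2025) when the band restriction is removed.

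**Proposition 1.** *Let $r=s=1$, and consider all structures in which $A_0$ has zero diagonal and $M$ is invertible. Suppose that $A_0\ne0$, $B_0$ is not a multiple of $I$, and $N$ is invertible. The other structures with the same $\Phi$ are exactly*
$$(\tilde M,\tilde N)=(R_z^{-1}\otimes G_z)(M,N),\qquad G_z=(zI-A_0)^{-1},\quad R_z=gI+(1-zg)B_0 .$$
*Here $z$ ranges over the real numbers for which $G_z$ exists and has constant diagonal $g$, and $R_z$ is invertible.*

In particular, a zero diagonal alone does not identify a circulant or strictly triangular $A_0$.

## 3 Estimation from a short sample

### 3.1 Estimation

We observe $X_t+S$ for $t=1,\dots,n$, where $n\ge2$ and the mean $S$ is unknown. Put $\Gamma_k=\mathbb E(x_tx_{t-k}')$ and
$$\hat\Gamma_k=\frac1n\sum_{t=k+1}^n(x_t-\bar x)(x_{t-k}-\bar x)',\qquad \varepsilon=\frac{p+q}{\sqrt{npq}}\ \ge\ \frac2{\sqrt n}.$$
The Yule–Walker equation is $M\Gamma_1=N\Gamma_0$. Our criterion is
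$$Q(\tilde\theta)=|\tilde M\hat\Gamma_1-\tilde N\hat\Gamma_0|_{\rm sp}.$$
Dou et al. (2025) use the Frobenius norm of the same residual. Even for white noise, $|\hat\Gamma_k-\Gamma_k|$ has order $\sqrt{pq/n}$, whereas $|\hat\Gamma_k-\Gamma_k|_{\rm sp}$ has order at most $\varepsilon$.

### 3.2 Initialization and iteration

The criterion $Q$ is not convex. The following procedure, with tuning constants $K_1$ and $\ell$, minimizes it up to statistical error.

**Step 1: pilot estimate.** Put $h=sL^2/(1-\rho)$ and
$$\mathcal K=\Big\{\sum_lV_l\otimes U_l:\ \sum_lU_lU_l'\preceq hI,\ \sum_lV_lV_l'\preceq hI\Big\}.$$
Let $\hat\Phi$ minimize $|\hat\Gamma_1-\Psi\hat\Gamma_0|_{\rm sp}$ over $\Psi\in\mathcal K$.

This is a semidefinite program. Indeed, $\Psi\in\mathcal K$ exactly when $\sqrt{pq}\,\mathcal R(\Psi)$ is the off-diagonal block of a positive semidefinite matrix $\sum_lz_lz_l'$, with $z_l=(\operatorname{vec}(U_l)',\operatorname{vec}(V_l)')'$, that satisfies the two constraints. Both constraints are linear matrix inequalities in that matrix. The set $\mathcal K$ is a ball of a completely bounded norm; Kliesch et al. (2016) use the related diamond norm as a regularizer.

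**Step 2: starting value.** Let $\hat\Phi_\ell=\sum_{l\le\ell}\lambda_lV_l\otimes U_l$ be the truncated Kronecker SVD of $\hat\Phi$, with $|U_l|=|V_l|=1$. Write
$$\tilde M\hat\Phi_\ell-\tilde N=\sum_iZ_i\otimes T_i,$$
where $(Z_i,T_i)$ runs through the pairs $(\lambda_lV_l,U_l)$, $(-\lambda_l\tilde B_{0j}V_l,\tilde A_{0j}U_l)$ and $(-\tilde B_{1j},\tilde A_{1j})$. Then
$$|\tilde M\hat\Phi_\ell-\tilde N|^2=\operatorname{tr}(G^{\rm row}G^{\rm col}), \tag{3.1}$$
where $G^{\rm row}=(\langle T_i,T_{i'}\rangle)$ and $G^{\rm col}=(\langle Z_i,Z_{i'}\rangle)$. These Gram matrices have order $(r+1)\ell+s$ and entries bounded by $h^2$.

Take an entrywise $\ell^{-3}$-net of the positive semidefinite matrices with this order and bound. For each $G$ in the net, minimize $\operatorname{tr}(G^{\rm row}G)$ over the row factors, and then minimize (3.1) over the column factors, always within $\Theta_0$. Both problems are convex. Let $\theta_0$ be the result with the smallest value of (3.1). Alon et al. (2013) use a similar enumeration for bilinear problems of low approximate rank.

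**Step 3: iteration.** For $g\in GL_r\times GL_s$, let $g\theta$ recombine the row factors by $g$ and the column factors by its inverse transpose. This leaves $M$ and $N$ unchanged. Take an $n^{-1/2}$-net of $\{g:\|g\|,\|g^{-1}\|\le K_1\}$.

Given $\theta_m$ and a net point $g$, put $\bar\theta=g\theta_m$. Obtain a convex function $\bar Q$ from $Q$ by replacing each product $\tilde B\otimes\tilde A$ with $\bar B\otimes\tilde A+\tilde B\otimes\bar A-\bar B\otimes\bar A$. Minimize
$$\bar Q(\tilde\theta)+K_1|\tilde\theta-\bar\theta|^2\quad\text{over }\tilde\theta\in\Theta_0,$$
where $|\theta|^2$ is the sum of $|\cdot|^2$ over all factors. This is a prox-linear step (Lewis and Wright, 2016). Let $\theta_{m+1}$ be the result with the smallest $Q$ over the net.

The estimator $\hat\theta$ is the iterate with $m=\lceil\log_2n\rceil$.

### 3.3 Non-asymptotic properties

**Condition 2.** The process is stationary and causal, with $\sum_{k\ge0}\|\Phi^k\|\le L$. Also $\operatorname{vec}(E_t)=\Sigma^{1/2}\xi_t$, where the eigenvalues of $\Sigma$ lie in $[1/L,L]$. The $\xi_t$ are i.i.d. Their coordinates are independent, with mean zero, variance one and $\mathbb P(|\xi_{t,i}|>x)\le2e^{-x^2/L^2}$.

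**Condition 3.** We have $\theta\in\Theta_0$ and $d(\tilde\theta)\le\Lambda\,\eta(\tilde\theta)$ for all $\tilde\theta\in\Theta_0$. Both $\sigma_r\{\mathcal R(I-M)\}$ and $\sigma_s\{\mathcal R(N)\}$ are at least $1/\Lambda$.

Condition 2 does not require $\Sigma$ to be known, sparse or separable. Condition 3 is what Section 2 proves. Under normalization (a), Theorems 1 and 2 give it for typical weights and all $r,s$, with $\Lambda$ free of $p$ and $q$. Under (b) they do so when $\kappa$ and $\omega_K(A_0)$ are bounded below. From now on $\theta$ is held fixed.

**Theorem 3.** *Fix $r,s,\rho,L$ and $\Lambda$. There are constants $K_1,\ell,C$ such that, under Conditions 2 and 3 and for all $n\ge2$, $p$ and $q$,*
$$\mathbb P\big\{|\hat M-M|+|\hat N-N|\le C\min(1,\varepsilon)\big\}\ge1-e^{-(p+q)} .$$
*The estimator can be computed in time polynomial in $n$, $p$ and $q$.*

**Theorem 4.** *Fix $r,s,\rho$ and either normalization. Take $L$, and then $\Lambda$, sufficiently large. There are constants $c>0$ and $p_0$ such that, for $p,q\ge p_0$ and $n\ge2$,*
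$$\inf_{\hat M}\ \sup\ \mathbb P\big\{|\hat M-M|\ge c\min(1,\varepsilon)\big\}\ge\tfrac12 .$$
*The infimum is over all estimators, and the supremum is over Gaussian processes satisfying Conditions 2 and 3.*

**Remark 2.** Up to a constant, $\varepsilon^2$ is the number of unknown weights divided by the number of scalar observations. Simultaneity and the unknown $pq\times pq$ covariance therefore cost only a constant factor. Theorem 3 also gives $|\hat M^{-1}\hat N-\Phi|\le C\varepsilon$ for the forecasting matrix.

**Remark 3.** The constants and the degree of the running time depend on $r$ and $s$, and the nets are large. We make no claim about practical speed. The bound on $\Sigma$ excludes pervasive common factors. Theorem 1 uses dense perturbations, so it does not cover exactly sparse weights when $s\ge2$.

# Supplementary material

Positive constants $c,C$ may change from line to line and never depend on $n,p,q$. The symbol $O(x)$ denotes a scalar or square matrix whose size in $|\cdot|$ is at most $Cx$.

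For $\theta,\tilde\theta\in\Theta$, put
$$F=\tilde MM^{-1},\qquad D=FN-\tilde N,\qquad\text{so that }\eta=|D| .$$
By the Neumann series, $M^{\pm1}$, $F^{\pm1}$ and $N$ have bounded $\pi$-norm, and $\|\Phi\|_\pi\le h$.

Let $F'=\sum_jf_jV_j\otimes U_j$ be a Kronecker SVD, with $f_1\ge f_2\ge\cdots$. Put $F_1=f_1V_1'\otimes U_1'$ and $H=F-F_1$. Then $|H|$ is the left side of (2.1), and
$$f_1\ge c,\qquad\|U_1\|+\|V_1\|\le C,\qquad |H|\le|H|_*\le Cf_2. \tag{S.1}$$
The first bound follows from $f_1\ge|F|^2/|F|_*$. For the second, $f_1U_1$ is the image of $F'$ under $V\otimes U\mapsto\langle V_1,V\rangle U$, so $f_1\|U_1\|\le\|F\|_\pi$. The same holds for $V_1$. For the third, $HM=\tilde M-F_1M$ has Kronecker rank at most $2r+2$, so
$$|H|_*\le C|HM|_*\le C|HM|_{\rm sp}\le C|H|_{\rm sp}=Cf_2 .$$

We use two lemmas, which are proved in Section F.

**Lemma 1.** *Under Condition 1, let $A_1,\dots,A_a$ be distinct row factors and put $\mathbf A=[A_1',\dots,A_a']$. Let $\Xi\in\mathbb R^{ap\times k}$ and $J\in\mathbb R^{p\times k}$ be deterministic, with $\sigma_k(\Xi)\ge\beta>0$ and $p\ge4k$. Then*
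$$\mathbb P(\|\mathbf A\Xi-J\|\le t)\le\{4t/(\nu\beta)\}^{k(p-2k)} .$$

**Lemma 2.** *If $\theta\in\Theta$ and Condition 2 holds, then $\max_{k=0,1}|\hat\Gamma_k-\Gamma_k|_{\rm sp}\le C\varepsilon$ with probability at least $1-e^{-(p+q)}$.*

## A Proof of Theorem 1

We show that $F'$ sends most rank-one matrices close to rank-one matrices, and deduce that $F$ is close to a Kronecker product.

Put $b=1+r+s\ge3$, $m=2b$ and $k_1=3m+1$. All assertions are made on the event $\theta\in\Theta$, for large $p$ and $q$. For unit vectors $u\in\mathbb R^p$ and $v\in\mathbb R^q$, write
$$W=F'[uv'],\qquad e=\|D'[uv']\|_F .$$
Then $\|W\|\le C$. Since $M'[W]=\tilde M'[uv']$ and $N'[W]=\tilde N'[uv']+D'[uv']$,
$$\operatorname{rank}M'[W]\le r+1,\qquad\sigma_{s+1}(N'[W])\le e. \tag{A.1}$$

Sections A.1 and A.2 establish two assertions. Each fails with probability at most $C(e^{-2p}+e^{-2q})$.

The first is that, for any fixed $\gamma\in(0,1)$, every $p\times q$ matrix $Z$ with $\operatorname{rank}M'[Z]\le m$ satisfies
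$$\sigma_{k_1}(Z)\le\gamma\|Z\|+C_\gamma\,\sigma_{m+1}(N'[Z]). \tag{A.2}$$

The second is that, for every $\tilde\theta\in\Theta$, there are sets of *bad* vectors $u$ and $v$, of spherical measure at most $Ce^{-p}$ and $Ce^{-q}$, outside which
$$\sigma_k(W)\le C\{e+\sigma_{k+1}(W)\},\qquad2\le k\le k_1. \tag{A.3}$$

Suppose that neither $u$ nor $v$ is bad. Iterating (A.3) gives $\sigma_2(W)\le C_1\{e+\sigma_{k_1+1}(W)\}$, where $C_1\ge1$ does not depend on $\gamma$. Let $W_k$ denote a best rank-$k$ approximation of $W$. By (A.1), we may apply (A.2) to $Z=W-W_1$, which gives
$$\sigma_{k_1+1}(W)\le\gamma\sigma_2(W)+C_\gamma e .$$
With $\gamma=1/(2C_1)$ we obtain $\sigma_2(W)\le Ce$.

Now let $u$ and $v$ be independent and uniform, so that $\mathbb Ee^2=\eta^2$. We always have $\sigma_2(W)\le\|H'[uv']\|_F$. For fixed $u$, the mean square of the latter over $v$ is at most $p|H|^2$. For fixed $v$, its mean square over $u$ is at most $q|H|^2$. By (S.1),
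$$\mathbb E\sigma_2(W)^2\le C\eta^2+C(pe^{-p}+qe^{-q})f_2^2. \tag{A.4}$$

Consider the $2\times2$ determinant
$$\phi=\det\big([U_1u,U_2u]'\,W\,[V_1v,V_2v]\big).$$
By (S.1), $|\phi|\le C\sigma_2(W)\|U_2u\|\|V_2v\|$. Since $\mathbb E\|U_2u\|^2=\mathbb E\|V_2v\|^2=1$,
$$\mathbb E\phi\le C\{\mathbb E\sigma_2(W)^2\}^{1/2}. \tag{A.5}$$

On the other hand, $W=\sum_jf_j(U_ju)(V_jv)'$. The Cauchy–Binet formula gives $\mathbb E\phi=\sum_{j<l}f_jf_l\alpha_{jl}\beta_{jl}$, where
$$\alpha_{jl}=\mathbb E\det([U_1u,U_2u]'[U_ju,U_lu])$$
and $\beta_{jl}$ is defined in the same way from the $V$'s. We use the identity
$$\mathbb E(u'Tu)(u'Zu)=\frac p{p+2}\Big\{\tau(T)\tau(Z)+\frac{\tau(TZ+TZ')}p\Big\},$$
together with $|U_1'U_j|\le C$ and $|U_2'U_l|\le\sqrt p$. Uniformly in $j<l$, this gives
$$\alpha_{jl}=\mathbf 1\{(j,l)=(1,2)\}+O(p^{-1/2}),$$
and likewise for $\beta_{jl}$ with $q$ in place of $p$. Hence, for large $p$ and $q$,
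$$\mathbb E\phi\ge f_1f_2/2-C(pq)^{-1/2}|F|_*|H|_*\ge cf_2 .$$
Combining this with (A.4) and (A.5) gives $f_2\le C\eta$. Now (S.1) yields (2.1).

It remains to bound the two singular values. Write $\mathcal R(I-M)=\mathsf A\mathsf B'$, where the columns of $\mathsf A$ and $\mathsf B$ are $\operatorname{vec}(A_{0j})/\sqrt p$ and $\operatorname{vec}(B_{0j})/\sqrt q$. Project the columns of $\mathsf A$ onto the off-diagonal directions orthogonal to their means. The result is a matrix with at least $p^2-p-r$ rows and independent $\mathcal N(0,\nu^2/p^2)$ entries. The standard bound for tall Gaussian matrices gives $\sigma_r(\mathsf A)\ge\nu/2$ with probability at least $1-e^{-cp^2}$. The same argument applies to $\mathsf B$ and to the lag factors. $\square$

### A.1 Proof of (A.2)

Nets are taken in operator norm. Until $t$ is fixed, $C_t$ may depend on $t$, while $C$ does not.

Condition on the contemporaneous factors. Let $\mathcal Z$ be the set of $Z$ with $\|Z\|\le1$ and $\operatorname{rank}M'[Z]\le m$. For such a $Z$, write $M'[Z]=XY'$, where $X$ and $Y$ have $m$ columns, $\|X\|\le1$ and $\|Y\|\le2$. The Neumann series gives
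$$Z=\sum_wA_w'XY'B_w .$$
Here $w$ ranges over words in $\{1,\dots,r\}$, and $A_w,B_w$ are the corresponding products of contemporaneous factors. The sum of $\|A_w\|\|B_w\|$ over words of length $i$ is at most $\rho^i$.

Fix $K\ge1$. Call a frame with $sp$ rows *$K$-admissible* if its $s$ blocks are $ZJ_1,\dots,ZJ_s$ for some $Z\in\mathcal Z$ and $\|J_l\|\le K$. Put $\mathbf A=[A_{11}',\dots,A_{1s}']$. We claim that there is a constant $t>0$ such that, except with probability $e^{-2p}$,
$$\sigma_{k-m}(\mathbf A\Xi)\ge t\quad\text{for every $K$-admissible frame $\Xi$ with $k>m$ columns.} \tag{A.6}$$
It suffices to treat $k=m+1$, since multiplying $\Xi$ on the right by a frame preserves admissibility.

Each block of $\Xi$ has the form $\sum_wA_w'X(Y'B_wJ_l)$. The coefficient matrices in parentheses are $m\times(m+1)$, with norm at most $2K\|B_w\|$. Truncate the series with error $t$, round $X$ to a $t$-net, and round the finitely many remaining coefficient matrices. This shows that the admissible frames have a $Ct$-net, consisting of admissible frames, of size at most $C_t(3/t)^{mp}$.

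The net is independent of $\mathbf A$, and $\|\mathbf A\|\le\sqrt sL$ on $\Theta$. By Lemma 1, (A.6) fails with probability at most
$$C_t(3/t)^{mp}(Ct)^{(m+1)(p-2m-2)}\le C_t(Ct)^p .$$
This is at most $e^{-2p}$ if we take $t$ small and then $p$ large. The same claim holds for the column factors, with $Z'$ in place of $Z$.

Now let $\|Z\|=1$, $Z\in\mathcal Z$ and $\sigma_{3m+1}(Z)>\gamma$. The frame $V$ of its $3m+1$ leading right singular vectors has the form $Z'J$ with $\|J\|\le1/\gamma$. The column version of (A.6), applied to the blocks $V,0,\dots,0$, gives $\sigma_{2m+1}(B_{11}'V)\ge t_1$ for a constant $t_1>0$.

Let $T$ be the $sp\times q$ matrix with blocks $ZB_{11},\dots,ZB_{1s}$. Since $T'T\succeq\gamma^2B_{11}'VV'B_{11}$, we have $\sigma_{2m+1}(T)\ge\gamma t_1$. The frame $\Xi$ of the $2m+1$ leading left singular vectors of $T$ is therefore $L/(\gamma t_1)$-admissible. By (A.6), $\sigma_{m+1}(\mathbf A\Xi)\ge t_2$ for a constant $t_2>0$.

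Finally, $N'[Z]=\mathbf AT$ and $TT'\succeq(\gamma t_1)^2\Xi\Xi'$. Thus $\sigma_{m+1}(N'[Z])\ge\gamma t_1t_2$, and (A.2) follows by homogeneity. $\square$

### A.2 Proof of (A.3)

Fix $2\le k\le k_1$ and $t\le1/2$. For a $p\times k$ frame $U$, define the $p\times kb$ matrix
$$X(U)=[U,\ A_{01}'U,\dots,A_{0r}'U,\ A_{11}'U,\dots,A_{1s}'U].$$
Call $U$ *exceptional* if $X(U)$ has at least $k$ singular values below $t$.

*There are few exceptional frames.* If $U$ is exceptional, some $kb\times k$ frame $Y$ has $\|X(U)Y\|<t$. Split $Y$ into its first $k$ rows $Y_0$ and the remainder $Y_+$. For every unit vector $x$ we have $\|Y_0x\|\le t+C\|Y_+x\|$. Hence $\sigma_k(Y_+)\ge\beta$ for a constant $\beta>0$ that does not depend on $t$.

Take a $t$-net of the frames $U$, and a $t$-net of the frames $Y$ with $\sigma_k(Y_+)\ge\beta$. Every exceptional frame lies within $t$ of the first member of a net pair satisfying $\|X(U)Y\|\le Ct$. By Lemma 1 with $\Xi=(I_{b-1}\otimes U)Y_+$, the expected number of such pairs is at most
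$$C_t(3/t)^{kp}(Ct)^{k(p-2k)}\le C_tC^p .$$
By Markov's inequality, for large $p$ and except with probability $e^{-2p}$, the exceptional frames are covered by $C_2^p$ balls of radius $t$. The constant $C_2$ does not depend on $t$, and the event does not depend on $\tilde\theta$.

*Few vectors lead to exceptional frames.* Call $u$ bad if, for some unit $v$, the matrix $W=F'[uv']$ has $\sigma_{k+1}(W)\le t$ and has an exceptional frame $U$ of $k$ leading left singular vectors. Let $U^*$ be the centre of a covering ball that contains $U$. Then $\|W-U^*U'W\|\le Ct$.

By the Neumann series, $(F')^{-1}$ is within $t$, in $\pi$-norm, of a sum $\sum_lR_l\otimes P_l$ with at most $C_t$ terms. Since $u=(F')^{-1}[W]\,v$, the vector $u$ lies within $Ct$ of the span of the columns of the matrices $P_lU^*$. This subspace has dimension at most $C_t$ and depends only on $F$ and $U^*$.

The unit vectors within $Ct$ of it are covered by $C_t$ balls of radius $Ct$, so their spherical measure is at most $C_t(Ct)^{p-1}$. The bad vectors therefore have measure at most $C_2^pC_t(Ct)^{p-1}$. Fix $t$ small enough that this is at most $e^{-p}$ for large $p$. Treat $v$ in the same way, and take the union over $k$.

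*The remaining vectors satisfy (A.3).* Suppose that neither $u$ nor $v$ is bad. If $\sigma_{k+1}(W)>t$, then (A.3) follows from $\|W\|\le C$. Otherwise the left and right singular frames $U,V$ of $W_k$ are both non-exceptional.

Put $\mathcal T(Z)=\operatorname{diag}(M'[Z],N'[Z])$. Then
$$\mathcal T(W_k)=X_*\Delta Y_*' .$$
Here $\Delta$ is diagonal of order $kb$, with entries of the form $\pm\sigma_i(W)$, $i\le k$. The matrix $X_*$ is block diagonal with $[I,I]X_*=X(U)$, and $Y_*$ is its column counterpart. Each of $X_*,Y_*$ has at most $k-1$ singular values below $t/\sqrt2$. The max–min formula for singular values gives
$$\sigma_{kb-2(k-1)}\{\mathcal T(W_k)\}\ge t^2\sigma_k(W)/2 .$$

Since $(k-1)(b-2)\ge1$, we have $kb-2(k-1)\ge b+1$. By (A.1), $\sigma_{b+1}\{\mathcal T(W)\}\le e$. Also $\|\mathcal T(W-W_k)\|\le C\sigma_{k+1}(W)$. Therefore
$$t^2\sigma_k(W)/2\le e+C\sigma_{k+1}(W).\qquad\square$$

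## B Proof of Theorem 2

Put $\zeta=|H|\le C_0\eta$. Since $\tilde M-M=(F-I)M$ and $\tilde N-N=(F-I)N-D$, it suffices to bound $|F-I|$. We may assume that $\zeta$ is below any fixed constant, because $|F-I|\le C$.

By (S.1), $F_1=P_1\otimes P$ with both factors bounded in operator norm. Let $\Pi$ project onto the left singular vectors of $P$ whose singular values are below a constant $\beta$. Then
$$|\Pi|\le C|(I\otimes\Pi)F|\le C\zeta+C\beta|\Pi| .$$
For small $\beta$ this gives $|\Pi|=O(\zeta)$. Raising these singular values to $\beta$ thus changes $P$ by $O(\zeta)$. Do the same for $P_1$.

We now have $F=R^{-1}\otimes P+O(\zeta)$, with $P^{\pm1}$ and $R^{\pm1}$ bounded in operator norm. Consequently
$$(I\otimes P)M-(R\otimes I)\tilde M=O(\zeta). \tag{B.1}$$
Put $a=\tau(P)$ and $\delta=|P_\circ|$. Apply the contraction $V\otimes U\mapsto\tau(U)V$ to (B.1). All contemporaneous row factors have trace zero, so
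$$R=aI-\sum_j\tau(P_\circ A_{0j})B_{0j}+O(\zeta),\qquad\text{and hence}\qquad|R-aI|\le\rho\delta+C\zeta. \tag{B.2}$$
It follows that $|F-I|\le C(\delta+\zeta)$. It remains to bound $\delta$.

**Normalization (a).** Contracting the other factor in (B.1) gives $\delta\le\rho|R_\circ|+C\zeta$. With (B.2), $\delta\le\rho^2\delta+C\zeta$, so $\delta\le C\zeta$.

**Normalization (b).** Put $a_1=\tau(PA_0)$. Substituting (B.2) into (B.1) gives
$$I\otimes P_\circ-B_0\otimes(PA_0-a_1I)+R\tilde B_0\otimes\tilde A_0=O(\zeta).$$
Since $|(B_0)_\circ|\ge\kappa$, the pair $(I,B_0)$ has a bounded dual basis. Contracting with it gives scalars $x,y$ such that
$$P_\circ=x\tilde A_0+O(\zeta),\qquad PA_0-a_1I=y\tilde A_0+O(\zeta). \tag{B.3}$$
Note also that $|A_0|\ge|A_0^2|\ge\kappa$.

Suppose first that $\delta\le\delta_0$, a small constant. Then $|a|\ge c$ and $y\tilde A_0=aA_0+O(\delta+\zeta)$, so $|y\tilde A_0|\ge c$. Hence $x/y=O(\delta+\zeta)$ and
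$$P_\circ=(ax/y)A_0+O(\delta^2+\zeta).$$
Both $A_0$ and $\tilde A_0$ have zero diagonal, so (B.3) gives $\operatorname{sd}(P_\circ A_0)=O(\zeta)$. Therefore $|ax/y|\kappa=O(\delta^2+\zeta)$, and so $\delta=O(\delta^2+\zeta)$. For small $\delta_0$ this yields $\delta\le C\zeta$.

Suppose next that $\delta>\delta_0$. For small $\zeta$ we have $|x\tilde A_0|\ge\delta_0/2$, so $z=y/x$ is bounded. By (B.3), $\operatorname{sd}(P)=O(\zeta)$ and
$$P(zI-A_0)=(za-a_1)I+O(\zeta). \tag{B.4}$$
The left side has size at least $c|A_0|$, so $|za-a_1|\ge c$. Taking $G=P/(za-a_1)$ shows that $\omega_K(A_0)\le C\zeta$ for some $K$ depending only on $\rho$ and $\kappa$.

In both cases $\omega_K(A_0)\delta\le C\zeta$. $\square$

## C Proof of Proposition 1

Suppose $\tilde\Phi=\Phi$. Then $F=\tilde NN^{-1}$ is an invertible product $R^{-1}\otimes P$. The identities in (B.1)–(B.3) hold with no error terms, and their derivation needs no norm bounds.

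If $P_\circ=0$, then (B.2) gives $F=I$. Otherwise $x\ne0$, the matrix $P$ has constant diagonal, and (B.4) holds exactly. Its left side is non-zero, so $P$ is a multiple of $G_z$. Rescale $P$ and $R$ so that $P=G_z$. Then $a=g$ and $a_1=zg-1$, and (B.2) gives $R=R_z$.

Conversely, the identity $G_zA_0=zG_z-I$ yields
$$(R_z^{-1}\otimes G_z)M=I-R_z^{-1}(zB_0-I)\otimes(G_z-gI).$$
This has the required form. It differs from $M$ because $G_z$ is not a multiple of $I$. $\square$

## D Proof of Theorem 3

Since $\Theta$ is bounded, we may assume that $\varepsilon$ is below a small constant. We work on the event of Lemma 2. Condition 2 implies $cI\preceq\Gamma_0\preceq CI$, and $\|\Gamma_1\|\le\|\Gamma_0\|$.

**The criterion.** We have $\tilde M\Gamma_1-\tilde N\Gamma_0=D\Gamma_0$, and $\tilde M,\tilde N$ have bounded $\pi$-norm. Hence, uniformly on $\Theta_0$,
$$Q(\tilde\theta)=|D\Gamma_0|_{\rm sp}+O(\varepsilon).$$
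In $D=(\tilde M-M)\Phi-(\tilde N-N)$, the two differences have Kronecker ranks at most $2r$ and $2s$. So $|D|_*\le Cd(\tilde\theta)$. By Condition 3,
$$d(\tilde\theta)^2\le C\langle D,D\Gamma_0\rangle\le Cd(\tilde\theta)\,|D\Gamma_0|_{\rm sp}.$$
Therefore
$$d(\tilde\theta)\le C\{Q(\tilde\theta)+\varepsilon\}\ \text{ on }\Theta_0,\qquad Q(\theta)\le C\varepsilon. \tag{D.1}$$

**Step 1.** Balancing the two factors in each term of the Neumann series shows that $\Phi\in\mathcal K$. For $\Psi=\sum_lV_l\otimes U_l\in\mathcal K$, the Cauchy–Schwarz inequality gives
$$|(V\otimes U)\Psi|_*\le\Big(\sum_l|VV_l|^2\Big)^{1/2}\Big(\sum_l|UU_l|^2\Big)^{1/2}\le h|V||U| .$$
Thus $|\Psi|_*\le h$. By transposition and duality, $|\Psi T|_{\rm sp}\le h|T|_{\rm sp}$ for every $T$.

The objective of Step 1 therefore equals $|(\Phi-\Psi)\Gamma_0|_{\rm sp}+O(\varepsilon)$ throughout $\mathcal K$. It follows that
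$$c|\hat\Phi-\Phi|^2\le|\hat\Phi-\Phi|_*\,|(\hat\Phi-\Phi)\Gamma_0|_{\rm sp}\le C\varepsilon .$$

**Step 2.** Since $|\hat\Phi|_*\le h$, we have $|\hat\Phi_\ell-\Phi|^2\le C(\varepsilon+1/\ell)$. So (3.1) is at most $C(\varepsilon+1/\ell)$ at the true $\theta$.

Let $G$ be the net point nearest to the true $G^{\rm col}$. For any admissible row factors, exchanging $G$ and the true $G^{\rm col}$ changes (3.1) by at most $C\ell^2\ell^{-3}$. Hence the row factors computed from $G$, paired with the true column factors, make (3.1) at most $C(\varepsilon+1/\ell)$. The remaining minimizations cannot increase it. By Condition 3,
$$d(\theta_0)^2\le C(\varepsilon+1/\ell),\quad\text{with $C$ independent of $\ell$.} \tag{D.2}$$

**Step 3.** Suppose that $d_m=d(\theta_m)$ is below a small constant. As in Section A, write $\mathcal R(I-M)=\mathsf A\mathsf B'$, and let $\mathsf A_m\mathsf B_m'$ be its counterpart for $\theta_m$. By Condition 3, all four matrices have singular values in $[c,C]$.

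Put $g=\mathsf B_m'\mathsf B(\mathsf B'\mathsf B)^{-1}$. Then $\|\mathsf A_mg-\mathsf A\|_F\le Cd_m$, so $g$ and $g^{-1}$ are bounded. From $(\mathsf A_mg)(g^{-1}\mathsf B_m')=\mathsf A_m\mathsf B_m'$ we also get $\|g^{-1}\mathsf B_m'-\mathsf B'\|_F\le Cd_m$. The lag factors are handled in the same way.

Choose $K_1$ larger than $\|\Gamma_0\|$ and these bounds on $g^{\pm1}$. Some net point then gives $|\bar\theta-\theta|\le C(d_m+n^{-1/2})$.

The linearization omits the terms $(\tilde B-\bar B)\otimes(\tilde A-\bar A)$. Each has bounded $\pi$-norm, and has size $|\tilde B-\bar B||\tilde A-\bar A|$ in $|\cdot|$. Splitting $\hat\Gamma_k$ into $\Gamma_k$ and its error gives
$$|\bar Q(\tilde\theta)-Q(\tilde\theta)|\le K_1|\tilde\theta-\bar\theta|^2+C\varepsilon .$$
Comparing the minimizer with the feasible point $\theta$, we obtain $Q(\theta_{m+1})\le2K_1|\theta-\bar\theta|^2+C\varepsilon$. By (D.1),
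$$d_{m+1}\le C(d_m^2+\varepsilon).$$

Now take $\ell$ large. By (D.2) and induction, $d_m$ stays below the required constant and $d_{m+1}\le d_m/2+C\varepsilon$. After $\lceil\log_2n\rceil$ iterations, $d_m\le C\varepsilon$.

**Running time.** The net in Step 2 has constant size, and the net in Step 3 has size $O(n^{(r^2+s^2)/2})$. Every subproblem is a semidefinite program of polynomial size. Its decision variables range over a bounded convex set that does not depend on the data. It suffices to solve each to additive accuracy $1/n\le\varepsilon$, which changes only the constants above. $\square$

## E Proof of Theorem 4

**A prior on the class.** Put $a=\sqrt\rho/2$. Let $T$ be the $3\times3$ matrix with $T_{12}=T_{21}=a$ and all other entries zero. The diagonal of its resolvent contains $z/(z^2-a^2)$ and $1/z$, which are never equal. So $\omega_K(T)>0$ for all $K$.

Draw $\theta$ as in Condition 1, with the following means.

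- The mean $\bar A$ of $A_{01}$ is block diagonal, with $\lfloor p/3\rfloor$ copies of $T$ followed by zeros.
- The mean of $B_{01}$ is diagonal with trace zero. Its entries are $\pm a$, apart from at most one zero.
- All other means are zero.

Restricting $G$ in the definition of $\omega_K$ to its diagonal blocks gives $\omega_K(\bar A)\ge\omega_K(T)/2$. Also $\operatorname{sd}(\bar A^2)\ge c$.

Suppose $p\ge q$; otherwise use $B_{01}$ in what follows. Put $\delta=c_0\min(1,\varepsilon)$ with $c_0<\nu$. Write the perturbation of $A_{01}$ as
$$\big(\sqrt{\nu^2-\delta^2}\,G_0+\delta G\big)/\sqrt p,$$
where $G_0$ and $G$ are independent standard Gaussian matrices with their diagonals set to zero. Condition each standardized Gaussian matrix in the construction to have norm at most three times the square root of its order. This event has probability tending to one.

For small $\nu$, every draw now has $\theta\in\Theta_0$ and $\|\Phi\|\le1/2$. Moreover, $|(B_{01})_\circ|$, $\operatorname{sd}(A_{01}^2)$ and $\omega_K(A_{01})$ are bounded below. By Theorems 1 and 2, Condition 3 holds with prior probability at least $3/4$ under either normalization.

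Take Gaussian innovations with $\Sigma=M(I-\Phi\Phi')M'$. Then $\Gamma_0=I$, and Condition 2 holds for large $L$.

**The information bound.** Reveal everything except $G$. For any two values of $G$, the initial law is $\mathcal N(0,I)$, and the transition laws are $\mathcal N(\Phi x,I-\Phi\Phi')$ with $|\Phi-\tilde\Phi|\le C\delta$. The Kullback–Leibler divergence between the two samples is therefore at most
$$Cn\|\Phi-\tilde\Phi\|_F^2\le Cnpq\,\delta^2\le Cc_0^2p^2 .$$
This also bounds the mutual information between $G$ and the data.

Since $|B_{01}|\ge c$, the event $|\hat M-M|<c_1\delta$ for a fixed $\hat M$ confines $G$ to a Frobenius ball of radius $Cc_1p$. The matrix $G$ has $p(p-1)$ free entries, so for small $c_1$ this ball has prior probability at most $e^{-p^2}$. By Fano's inequality, every estimator satisfies
$$\mathbb P(|\hat M-M|<c_1\delta)\le(Cc_0^2p^2+\log2)/p^2\le1/4$$
when $c_0$ is small and $p$ is large. So with probability at least $1/2$, Condition 3 holds and the error is at least $c_1\delta$. The claimed bound follows. $\square$

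## F Proofs of Lemmas 1 and 2

### F.1 Proof of Lemma 1

Multiplying on the right by $(\Xi'\Xi)^{-1/2}$ reduces the claim to a frame $\Xi$, with $t/\beta$ in place of $t$. So take $\beta=1$.

The rows of $\mathbf A\Xi$ are independent and Gaussian. Row $i$ has covariance $\nu^2p^{-1}(I_k-\sum_lz_{li}z_{li}')$, where $z_{li}'$ is row $i$ of block $l$ of $\Xi$. Since $\sum_{i,l}\|z_{li}\|^2=k$, at least $p-2k$ rows have covariance at least $\nu^2I/(2p)$.

These rows form a vector of dimension $j=k(p-2k)$ with density at most $\{p/(\pi\nu^2)\}^{j/2}$. The event confines this vector to a ball of radius $\sqrt k\,t$, whose volume is at most $(2\pi ekt^2/j)^{j/2}$. The product of these bounds is at most $(4t/\nu)^j$. $\square$

### F.2 Proof of Lemma 2

By the moving-average representation, $(x_1',\dots,x_n')'$ has covariance at most $CI$. Write $\hat\Gamma_k=\sum_{t,t'}w_{tt'}x_tx_{t'}'$. The weight matrix is $w=n^{-1}\Pi J^k\Pi$, where $\Pi$ is the centring projection and $J$ is the $n\times n$ shift.

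We have $\|w\|_F\le n^{-1/2}$, and $w-J^k/n$ has nuclear norm at most $2/n$. The second bound gives
$$|\mathbb E\hat\Gamma_k-\Gamma_k|_{\rm sp}\le\|\mathbb E\hat\Gamma_k-\Gamma_k\|\le C/n .$$

**Reduction to Gaussian variables.** Put $m=p+q$, and measure random matrices by the $L^{2m}$ norm of $|\cdot|_{\rm sp}$. By truncation and Fatou's lemma, we may assume that only finitely many innovation coordinates $\xi_i$ occur. Then
$$\hat\Gamma_k-\mathbb E\hat\Gamma_k=\sum_{i,j}(\xi_i\xi_j-\mathbf 1_{i=j})T_{ij}$$
for deterministic matrices $T_{ij}$. We use two standard inequalities, in which a tilde denotes an independent copy.

1. *Decoupling* (Foucart and Rauhut, 2013, Theorem 8.11). The norm of $\sum_{i\ne j}\xi_i\xi_jT_{ij}$ is at most four times that of $\sum_{i,j}\xi_i\tilde\xi_jT_{ij}$.
2. *Symmetrization and comparison* (Ledoux and Talagrand, 1991, Lemmas 4.6 and 6.3). Let the $y_i$ be independent and centred, and the $z_i$ independent and symmetric. Suppose that $\mathbb P(|y_i|>x)\le K\mathbb P(|z_i|>x)$ for all $x>0$, with $K\ge1$. Then the norm of $\sum_iy_iT_i$ is at most $2K$ times that of $\sum_iz_iT_i$.

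Let the $g_i$ be standard Gaussian. Decoupling and two comparisons bound the off-diagonal part by $C$ times the norm of $Z=\sum_{i,j}g_i\tilde g_jT_{ij}$. Comparing $\xi_i^2-1$ with $Cg_i\tilde g_i$ bounds the diagonal part by $C$ times the norm of $\sum_ig_i\tilde g_iT_{ii}$. This last sum is the average of $Z$ over simultaneous sign changes of the pairs $(g_i,\tilde g_i)$, so its norm is at most that of $Z$.

The matrix $Z$ is the bilinear form with weights $w$ in two independent Gaussian samples, each with covariance at most $CI$. Adding independent Gaussian vectors and applying Jensen's inequality replaces both covariances by $CI$. By the SVD of $w$ and rotation invariance, it remains to bound $\|T\|/\sqrt{pq}$, where
$$T=\sum_t\mu_t\,\tilde G_t\otimes G_t,\qquad\mu_t\ge0,\qquad\sum_t\mu_t^2\le1/n,$$
and the $G_t,\tilde G_t$ are independent standard Gaussian $p\times q$ matrices.

**The Gaussian bound.** We use the moment argument of Haagerup and Thorbjørnsen (1999) and Pisier (2014). For $\mathbf t=(t_1,\dots,t_{2m})$, put
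$$a(\mathbf t)=\mathbb E\operatorname{tr}(G_{t_1}G_{t_2}'\cdots G_{t_{2m-1}}G_{t_{2m}}'),\qquad a_*=\mathbb E\operatorname{tr}\{(G_1G_1')^m\}.$$
Gaussian monomials have non-negative means, so $a(\mathbf t)\ge0$. Hölder's inequality gives $a(\mathbf t)\le a_*$. Since $\sum_t\mu_tG_t$ is distributed as $\|\mu\|G_1$,
$$\mathbb E\operatorname{tr}\{(TT')^m\}=\sum_{\mathbf t}\mu_{t_1}\cdots\mu_{t_{2m}}a(\mathbf t)^2\le a_*\sum_{\mathbf t}\mu_{t_1}\cdots\mu_{t_{2m}}a(\mathbf t)=\|\mu\|^{2m}a_*^2 .$$
Finally, $a_*\le p\,\mathbb E\|G_1\|^{2m}\le(Cm)^m$. Hence $(\mathbb E\|T\|^{2m})^{1/(2m)}\le C(p+q)/\sqrt n$. Markov's inequality and a union bound over $k=0,1$ complete the proof. $\square$
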